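# TASK COMPLEXITY OF MODEL AND POLICY TRANSFER IN SMOOTH HIDDEN-PARAMETER MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Hidden-Parameter MDP (HiP-MDP) indexes related control tasks by an unobserved vector in $\mathbb R^d$. An agent that has solved $n$ of them can bring either their models or their optimal policies to the next one. We determine the minimax regret of both choices, over all task distributions and without any regularity assumption on optimal policies. Suppose that the tasks have $k\ge2$ derivatives in the hidden parameter, the parameter is estimated to within $\epsilon$, and transitions carry noise of size $\sigma$. Model transfer then has regret of order $\epsilon+n^{-\min(k,d)/d}$, up to a logarithm when $k=d$. Policy transfer has regret of order $\epsilon+n^{-2/d}/(\sigma+n^{-1/d})$. Thus policy transfer can exploit one derivative under deterministic dynamics, two under noisy dynamics, and never more. The optimal rate is attained by a convex program that selects a stored policy without inspecting or evaluating any of them. Finally, we give a rule of the same kind for adversarial task sequences. It attains the same rate, up to a logarithm, with $d+2$ in place of $d$.

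## 1 INTRODUCTION

HiP-MDPs (Doshi-Velez & Konidaris, 2016) describe tasks that differ through a few latent quantities, such as a mass or a wind direction. *Model transfer* predicts the dynamics and rewards of a new task and plans in the result (Killian et al., 2017). *Policy transfer* builds the new policy from the policies of solved tasks (Yao et al., 2018). A basic question is when one should be preferred to the other.

Fu et al. (2023) bound the regret of each approach linearly in the parameter estimation error $\epsilon$. They assume that a correct model, or an optimal policy, is available for every parameter value. Given the same point estimate, however, these two idealized methods return the same policy up to ties. The approaches differ in how they generalize from finitely many solved tasks, and ranking them requires lower bounds.

We give matching upper and lower bounds. Our setting has continuous states and actions, Lipschitz dynamics with Gaussian noise of size $\sigma\in[0,1]$, and $k\ge 2$ derivatives in the hidden parameter. The minimax regrets are

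$$
\mathcal R_{\rm model}\asymp\epsilon+n^{-\min(k,d)/d},\qquad 
\mathcal R_{\rm policy}\asymp\epsilon+\frac{n^{-2/d}}{\sigma+n^{-1/d}},\tag{1}
$$

except for a factor $\log n$ in the first upper bound when $k=d$. Table 1 restates (1) as a number of tasks.

| Method | Noise | Source tasks needed for regret $\delta$ |
|---|---|---|
| Model transfer | any | $\delta^{-\max(d/k,\,1)}$ |
| Policy transfer | $\sigma\ge\delta$ | $(\sigma\delta)^{-d/2}$ |
| Policy transfer | $\sigma\le\delta$ | $\delta^{-d}$ |

Table 1: Necessary and sufficient numbers of tasks, up to constants ($\epsilon=0$, $k\ne d$).

The central result is the upper bound for policy transfer. Optimal policies can jump as the parameter varies, and the tasks may cluster along the jumps. For this reason, borrowing the nearest task's policy misses the optimal rate. We prove that every finite point set carries a symmetric random walk that always moves and has almost no drift. Borrowing along this walk cancels the first-order loss in all HiP-MDPs simultaneously.

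We then remove the assumption that tasks are random. For any sequence of $n$ tasks and fixed $\sigma>0$, a second rule has average regret $O(\epsilon+n^{-2/(d+2)}\log n)$. It also uses nothing but the parameter estimates.

## 2 BACKGROUND AND RELATED WORK

Let $\Theta$ be the closed unit ball of $\mathbb R^d$, where $d\ge2$. Fix a discount $\gamma\in(0,1)$, an integer $k\ge2$, and constants $K\ge1$ and $K_T^S\ge0$. As in Fu et al. (2023), we assume $\gamma K_T^S<1$.

**Definition 2.1.** A *smooth HiP-MDP with noise $\sigma\in[0,1]$* has a state space $\mathbb R^p$, a compact Euclidean action set $A$, an initial state $s_0$, rewards $R(s,a,\theta)\in[-1,1]$, and transitions
$$s_{t+1}=f(s_t,a_t,\theta)+\sigma\xi_t,\qquad \xi_t\sim N(0,I)\text{ independently}.$$
It satisfies two conditions:

1. $R$ is $K$-Lipschitz in $s$, $f$ is $K_T^S$-Lipschitz in $s$, and both are $K$-Lipschitz in $a$.
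2. For each $(s,a)$, both are $C^k$ in $\theta\in\Theta$, and their derivatives of orders $1,\dots,k$ have operator norm at most $K$.

Write $J(\pi,\theta)$ for the expected discounted return, $J^*(\theta)$ for its maximum, and $V^*_\theta,Q^*_\theta$ for the optimal value functions.

Each task $\theta_i$ comes with an estimate $z_i\in\Theta$, called its *code*, with $|z_i-\theta_i|\le\epsilon\le1$. If an encoder returns a distribution on $\Theta$ within Wasserstein distance $\epsilon$ of the point mass at $\theta_i$, its mean is such a code. The pairs $(\theta_i,z_i)$, $i\le n+1$, are i.i.d. from an unknown distribution. The first $n$ tasks are *sources* and the last is the *target*.

**Definition 2.2.** Both kinds of algorithm know the spaces and constants above and see all $n+1$ codes.

- A *model transfer* algorithm also sees $R(\cdot,\cdot,\theta_i)$ and $f(\cdot,\cdot,\theta_i)$ for every source.
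- A *policy transfer* algorithm instead sees $\pi_i=\pi_{\theta_i}$ for every source. Here $\theta\mapsto\pi_\theta$ is a measurable choice of deterministic stationary policies, each optimal at every state.

The output $\hat\pi$ may be randomized and may adapt to states and rewards in the target task. Its regret is $\mathbb E[J^*(\theta_{n+1})-J(\hat\pi,\theta_{n+1})]$. The quantities $\mathcal R_{\rm model}$ and $\mathcal R_{\rm policy}$ are the best achievable worst-case regrets over smooth HiP-MDPs with noise $\sigma$, distributions of $(\theta,z)$, and choices of $\pi_\theta$.

Our upper bounds also allow *$\eta$-accurate* sources. For models, this means continuous estimates with uniform error at most $\eta$. For policies, it means $Q^*_\theta(s,\pi_\theta(s))\ge V^*_\theta(s)-\eta$ for all $s$. Throughout, $n\ge2$, and the positive constants $c,C$ depend only on $d,k,\gamma,K,K_T^S$. We write
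$$\rho(x)=\frac{x^2}{\sigma+x},\qquad\rho(0)=0 .$$

General transfer guarantees are usually first order in the distance between tasks (Barreto et al., 2017; Modi et al., 2018; Fu et al., 2023), which leads to $\delta^{-d}$ tasks. Faster rates for certainty-equivalent and greedy policies are known under linear-quadratic structure (Mania et al., 2019) or under growth and margin conditions (Wang et al., 2026). We assume none of these. Nair & Doshi-Velez (2020) compare imitation with model learning through the complexity of a policy class, and Joshi et al. (2025) use the cardinality of a reward class. Our bounds do not depend on the dimensions of states or actions. Sun et al. (2019) separate model-based from model-free exploration within one task.

Preiss & Sukhatme (2021) and Cho et al. (2026) ask how many controllers cover a task family. The exponent $d/2$ is classical in covering, since about $\delta^{-d/2}$ tangent planes approximate a Lipschitz convex function (Dudley, 1974). That fact suggests that a good stored policy exists. It does not identify the policy when returns are unknown, which is the problem solved here.

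Several proof ideas are borrowed. Leave-one-out prediction is from Haussler et al. (1994). Maran et al. (2023) use noise to regularize imitation. Barycentric cancellation appears in quantization (Pagès, 1998) and in matching estimators (Opocher, 2026). Theorem 5.1 combines the change of variables of Minty (1962) with a duality argument in the spirit of low-crossing spanning trees (Chazelle & Welzl, 1989). Other debts are noted where they arise.

## 3 REGULARITY OF TRANSFERRED RETURNS IN HIP-MDPS

We first describe how the return of a source policy changes when the task is perturbed. The policy may be discontinuous.

**Lemma 3.1.** *Let $\pi$ be $\eta$-accurate for $\theta'$. There is a vector $g$ with $|g|\le C_1$ such that, for all $\theta\in\Theta$,*
$$J(\pi,\theta)\ge J^*(\theta')+g\cdot(\theta-\theta')-C_1\rho(|\theta-\theta'|)-C_1\eta.\tag{2}$$
*The constant $C_1$ depends only on $\gamma,K,K_T^S$.*

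*Proof.* (sketch) Telescope the return against $V^*_{\theta'}$. Each Bellman residual changes by $O(|\theta-\theta'|)$, and the discounted distribution of states changes by $O(|\theta-\theta'|/\sigma)$. The nonlinear part is of the order of their product. Complete proofs of all results are in Appendix B. □

Since $\rho(x)\le x$, the lemma also shows that $J^*$ is $2C_1$-Lipschitz. A policy transfer algorithm does not know $g$, and $g$ may change abruptly between neighboring sources.

## 4 MINIMAX REGRET OF MODEL TRANSFER IN HIP-MDPS

Models can be combined with signed weights, so local polynomial reproduction applies (Wendland, 2005). To make it work for every task distribution, we use barycentric spanners (Awerbuch & Kleinberg, 2004).

Let $D$ be the dimension of the space of polynomials of degree below $k$ on $\mathbb R^d$. At *level* $l\ge0$, partition $[-1,1]^d$ into $2^{ld}$ dyadic cubes. The level *succeeds* if there are weights $\lambda_j$, supported on sources whose codes share a cube with $z_{n+1}$, such that
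$$\textstyle\sum_j|\lambda_j|\le D,\qquad \sum_j\lambda_jq(z_j)=q(z_{n+1})\quad\text{for all polynomials $q$ of degree below $k$}.$$

**Lemma 4.1.** *Level $l$ fails with probability at most $D2^{ld}/(n+1)$.*

Algorithm 1 applies the weights of the finest successful level to the source models and then plans.

**Theorem 4.2.** *With $\eta$-accurate source models, Algorithm 1 has regret at most $C(\epsilon+\eta+n^{-\min(k,d)/d})$ if $k\ne d$, and at most $C(\epsilon+\eta+n^{-1}\log n)$ if $k=d$.*

**Claim 4.3.** *For every $\sigma$, we have $\mathcal R_{\rm policy}\ge\mathcal R_{\rm model}\ge c(\epsilon+n^{-\min(k,d)/d})$.*

## 5 MINIMAX REGRET OF POLICY TRANSFER IN HIP-MDPS

Suppose that task $i$ borrows the policy of task $j$ with probability $P_{ij}$. The unknown linear terms in (2) cancel if each task is the barycenter of those that borrow from it. Extreme points make exact cancellation impossible in general, but one can always come close.

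Let $\mathcal P_N$ be the set of symmetric, nonnegative $N\times N$ matrices with unit row sums and zero diagonal. Define
$$\operatorname{drift}(P)=\frac1N\sum_i\Big|z_i-\sum_jP_{ij}z_j\Big|.$$

**Theorem 5.1.** *For any $N\ge2$ points $z_1,\dots,z_N\in\Theta$, some $P\in\mathcal P_N$ has $\operatorname{drift}(P)\le24N^{-2/d}$. Moreover, every $P\in\mathcal P_N$ satisfies $\frac1N\sum_{i,j}P_{ij}|z_i-z_j|^2\le2\operatorname{drift}(P)$.*

*Proof.* (sketch) By duality, it is enough to find a good $P$ after an adversary has attached a vector $u_i$ of norm at most one to each point. Matching points whose sums $z_i+u_i$ are close does this. □

Minimizing the drift is a second-order cone program of size polynomial in $N$ and $d$. Algorithm 2 solves it for the $n+1$ codes and samples a source from the target's row. It does not use $\sigma$, $\epsilon$ or $k$.

**Theorem 5.2.** *With $\eta$-accurate source policies, Algorithm 2 has regret at most*
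$$C\big(\epsilon+\eta+\rho(n^{-1/d})\big),$$
*where $C$ depends only on $\gamma,K,K_T^S$.*

One might hope to improve on this by interpolating the source policies or by distilling them into a joint policy. The next theorem rules out every such method.

**Theorem 5.3.** *We have $\mathcal R_{\rm policy}\ge c\,\rho(n^{-1/d})$. This holds even if $\epsilon=0$, the functions $R$ and $f$ are affine in $\theta$, and $f$ is known. It still holds if the algorithm receives each $V^*_{\theta_i}$ and chooses its sources adaptively before the target is drawn. For $\sigma=0$, the lower bound can be taken to be $\gamma(2n)^{-1/d}/768$.*

Theorems 4.2, 5.2 and 5.3, together with Claim 4.3, prove (1). The separation can be exponential in the dimension.

**Corollary 5.4.** *Consider the smooth HiP-MDPs that are affine in $\theta$, with $\sigma=\epsilon=0$. Model transfer reaches regret $\delta$ once $n\ge2(d+1)/((1-\gamma)\delta)$. Policy transfer requires $n\ge\frac12(\gamma/(768\delta))^d$.*

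The obvious alternative to Algorithm 2 is suboptimal for fixed $\sigma>0$.

**Claim 5.5.** *For $d\ge3$ and every $\sigma$, using the policy of the source with the nearest code has worst-case regret at least $c\,n^{-1/(d-1)}$, even when $\epsilon=0$.*

**Summary** Parameter estimation error enters both minimax rates at the same order. The approaches are separated by smoothness and noise. For fixed $\sigma>0$, their exponents in $n$ agree exactly when $k=2$ or $d=2$, and in those cases selecting a stored policy matches planning. In all other cases, including all those with $\sigma=0$, model transfer has the better exponent.

## 6 LIFELONG POLICY TRANSFER IN HIP-MDPS

Now let an adversary choose the tasks and codes one at a time, subject to $|z_i-\theta_i|\le\epsilon$. In round $i\le n$, the agent sees $z_i$ and selects a policy $\hat\pi_i$. Afterwards it receives an $\eta$-accurate policy $\pi_i$. Only codes and policies are retained. Symmetric borrowing is now impossible, because a task cannot borrow from the future.

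Algorithm 3 maintains a memory map $Z:\mathbb R^d\to\mathbb R^d$, initially the identity. Put $h=n^{-1/(d+2)}$. In round $i$, the algorithm finds a ball $B_i$ of radius $h$ on which $Z$ averages to exactly $z_i$. It borrows from the *owner* of a uniformly random point of $B_i$. It then overwrites $Z$ with $z_i$ on $B_i$ and makes $i$ the owner of that ball. The memory resembles a self-organizing map (Kohonen, 1982), and each update is a fusion in the sense of Elton & Hill (1992).

Let $p_{ij}$ be the fraction of $B_i$ owned by $j$ just before round $i$, and let $p_{i0}$ be the unowned fraction. For a differentiable convex function $W$, write
$$D_W(x',x)=W(x')-W(x)-\nabla W(x)\cdot(x'-x).$$

**Lemma 6.1.** *The balls $B_i$ always exist. For every sequence of codes and every differentiable convex $\Lambda$-Lipschitz function $W$ on $\mathbb R^d$,*
$$\frac1n\sum_ip_{i0}\le2d^2h^2,\qquad \frac1n\sum_{i}\sum_{j\ge1}p_{ij}D_W(z_j,z_i)\le2d\Lambda h^2 .$$

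Informally, this says that new policies would do well on old tasks. We need the reverse statement. The next lemma controls both directions by passing to a smoothed convex function. The smoothing is a log-Laplace transform, as in the entropic barrier of Bubeck & Eldan (2015).

**Lemma 6.2.** *Let $V=\max_j\ell_j$ for finitely many affine functions $\ell_j$ with slopes $y_j$ satisfying $|y_j|\le\Lambda$, where $\Lambda>0$. For each $\kappa>0$, there is a differentiable convex $\Lambda$-Lipschitz function $W_\kappa$ on $\mathbb R^d$ with the following property. If $x,x'\in\Theta$ satisfy*
$$\ell_i(x)\ge V(x)-\kappa,\qquad \ell_j(x')\ge V(x')-\kappa,\qquad D_{W_\kappa}(x',x)\le\kappa/200,$$
*then $|(y_i-y_j)\cdot(x-x')|\le4d\kappa$.*

Combining the two lemmas over dyadic values of $\kappa$ gives the guarantee.

**Theorem 6.3.** *For every smooth HiP-MDP and every adversary, Algorithm 3 satisfies*
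$$\frac1n\,\mathbb E\sum_{i=1}^n\big[J^*(\theta_i)-J(\hat\pi_i,\theta_i)\big]\le C\big(\epsilon+\eta+\rho(n^{-1/(d+2)})\log n\big).$$

For fixed $\sigma>0$ and $\epsilon=\eta=0$, average regret $\delta$ is therefore reached after $\tilde O(\delta^{-d/2-1})$ tasks. Up to logarithms, this is within a factor $1/\delta$ of the number required for random tasks. For every $d\ge3$, it improves on the first-order count $\delta^{-d}$.

## 7 CONCLUSION

We determined how many source tasks model transfer and policy transfer need in smooth HiP-MDPs. Model transfer benefits from up to $d$ derivatives at any noise level. Policy transfer saturates at second order, and reaches that order only when the noise exceeds the spacing between tasks. The second-order gain requires no policy evaluation, and nearly all of it survives adversarial task sequences.

Two gaps remain: the logarithm for model transfer at $k=d$, and the gap between $d$ and $d+2$ in the lifelong setting. We also make no running-time claim for the fixed-point step of Algorithm 3. Our comparison counts solved tasks, so it ignores the cost of obtaining each model or policy. Methods that retain off-policy data or full $Q$-functions fall outside our definition of policy transfer.

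## A TRANSFER ALGORITHMS

**Algorithm 1: Model transfer**

1. Find the largest successful level $l\le l_{\max}=\lfloor d^{-1}\log_2(n+1)\rfloor$, with its weights $\lambda$. If there is none, act arbitrarily.
2. From the source models $(R_j,f_j)$, form $\hat R=\sum_j\lambda_jR_j$ and $\hat f=\sum_j\lambda_jf_j$.
3. Run an optimal stationary policy for $(\hat R,\hat f)$ with noise $\sigma$.

**Algorithm 2: Policy transfer**

1. Relabel the $N=n+1$ codes uniformly at random. Let $I$ be the target's label.
2. Using a deterministic solver that is not told $I$, minimize $\operatorname{drift}(P)$ over $\mathcal P_N$ to within $1/N$.
3. Draw $j$ with probability $P_{Ij}$ and run $\pi_j$ for the whole episode. Since $P_{II}=0$, this is a source policy.

**Algorithm 3: Lifelong policy transfer**

Set $h=n^{-1/(d+2)}$ and $Z_0(y)=y$, with all points unowned. In round $i$:

1. Find a ball $B_i$ of radius $h$ on which the average of $Z_{i-1}$ is $z_i$.
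2. Draw a uniform point of $B_i$ and run its owner's policy. If it has no owner, act arbitrarily.
3. Set $Z_i=z_i$ on $B_i$ and $Z_i=Z_{i-1}$ elsewhere. Make $i$ the owner of $B_i$.

## B PROOFS

We use two standard facts. First, $Q^*_\theta$ is bounded and continuous, and its lexicographically first maximizer is a measurable optimal policy. Second, $V^*_\theta$ is Lipschitz with constant $K_V=K/(1-\gamma K_T^S)$ (Asadi et al., 2018). Indeed, a Bellman update maps a $K_V$-Lipschitz function to one with constant $K+\gamma K_T^SK_V=K_V$.

Direct calculation shows that $\rho$ is increasing and 1-Lipschitz, that $x\mapsto\rho(\sqrt x)$ is concave, and that $\rho(bx)\le b^2\rho(x)$ for $b\ge1$. Also, $x^2\le2\rho(x)$ for $x\le1$.

Finally, the unit ball of $\mathbb R^d$ contains at least $h^{-d}$ points at mutual distances at least $h$. This is because the balls of radius $h$ around a maximal such set cover it.

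### B.1 Proof of Lemma 3.1

Put $V=V^*_{\theta'}$, $\Delta=\theta-\theta'$ and $U(y)=\mathbb EV(y+\sigma\xi)$. Define
$$q(s,\theta)=R(s,\pi(s),\theta)+\gamma U(f(s,\pi(s),\theta)),\qquad\phi(s)=q(s,\theta)-q(s,\theta').$$
Let $\mathbb E_\theta$ denote expectation when $\pi$ is run in task $\theta$. Since $q(s,\theta')\ge V(s)-\eta$, telescoping gives
$$J(\pi,\theta)-J^*(\theta')=\sum_t\gamma^t\mathbb E_\theta[q(s_t,\theta)-V(s_t)]\ge\sum_t\gamma^t\mathbb E_\theta\phi(s_t)-\frac{\eta}{1-\gamma}.$$
We have $|\phi|\le G|\Delta|$, where $G=K(1+K_V)$. If $\sigma=0$, then $\rho(x)=x$ and the lemma holds with $g=0$.

Let $\sigma>0$. By Pinsker's inequality, the densities of $y+\sigma\xi$ and $y'+\sigma\xi$ differ by at most $|y-y'|/\sigma$ in $L^1$. Since $\nabla U(y)=\mathbb E\nabla V(y+\sigma\xi)$, the gradient $\nabla U$ is $(K_V/\sigma)$-Lipschitz. Hence $w(s)=\nabla_\theta q(s,\theta')$ satisfies
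$$|w|\le G,\qquad|\phi-w\cdot\Delta|\le\tfrac12(G+K_VK^2/\sigma)|\Delta|^2 .$$
By the chain rule, the laws of $(s_0,\dots,s_t)$ under $\theta$ and $\theta'$ have relative entropy at most $tK^2|\Delta|^2/(2\sigma^2)$. Pinsker's inequality then gives
$$|\mathbb E_\theta\phi(s_t)-\mathbb E_{\theta'}\phi(s_t)|\le GK\sqrt t\,|\Delta|^2/\sigma .$$
Set $g=\sum_t\gamma^t\mathbb E_{\theta'}w(s_t)$, so that $|g|\le G/(1-\gamma)$. The difference $|\sum_t\gamma^t\mathbb E_\theta\phi(s_t)-g\cdot\Delta|$ is at most $2G|\Delta|/(1-\gamma)$. By the last two displays and $\sigma\le1$, it is also at most a constant times $|\Delta|^2/\sigma$. We conclude using $\min(x,x^2/\sigma)\le2\rho(x)$. □

### B.2 Proofs for model transfer

**Lemma 4.1.** Map each of the $n+1$ codes to its vector of monomials in $\mathbb R^D$. Within each cube, choose among these vectors a basis of their span with the largest absolute determinant, computed in that span. By Cramer's rule, every other vector in the cube is a combination of this basis with coefficients in $[-1,1]$. Thus at most $D$ indices per cube would fail if they were the target. Exchangeability gives the bound. □

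**Theorem 4.2.** Suppose that level $l$ is used. Replacing the parameters by their codes, and the estimated models by the exact ones, costs at most $(D+1)K\epsilon+D\eta$. The weights reproduce the Taylor polynomial of degree $k-1$ at $z_{n+1}$. So, uniformly in $(s,a)$, both $\hat R$ and $\hat f$ are within
$$e_l=C(2^{-kl}+\epsilon+\eta)$$
of the target's model.

Applied to the target's $Q^*$, the estimated and true Bellman operators differ by at most $(1+K_V)e_l$. By contraction, $\|\hat Q-Q^*\|_\infty\le(1+K_V)e_l/(1-\gamma)$. A policy that is greedy for $\hat Q$ therefore has regret at most $2(1+K_V)e_l/(1-\gamma)^2$.

If level $l<l_{\max}$ is used, then level $l+1$ failed. If no level is used, then level $0$ failed. By Lemma 4.1, the expected regret is at most
$$C\Big(\epsilon+\eta+2^{-kl_{\max}}+\frac1{n+1}\sum_{l=0}^{l_{\max}}2^{(d-k)l}\Big).$$
Evaluating the sum for $k<d$, $k=d$ and $k>d$ proves the theorem. □

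**Claim 4.3.** The lexicographically first optimal policies can be computed from the source models. Hence $\mathcal R_{\rm policy}\ge\mathcal R_{\rm model}$.

For the second inequality, take $f=0$ and $A=[-1,1]$. The regret is then at least the loss at the first step. Fix a smooth function $\varphi$ supported in the open ball of radius $1/2$, with $\varphi(0)=1$. For $h\le1$, $h$-separated points $x_j$ and independent uniform signs $\zeta_j$, set
$$R(s,a,\theta)=c\,a\,h^k\sum_j\zeta_j\varphi\big((\theta-x_j)/h\big).$$
This satisfies Definition 2.1 when $c$ is small. Let the tasks be supported on the $x_j$, with exact codes. If the target's point does not occur among the sources, the first action is independent of its sign and loses $ch^k$ in expectation.

For $2n$ equally likely points with $h=(2n)^{-1/d}$, this event has probability at least $1/2$. For two points with $h=1$, one of which has mass $1/(2n)$, it has probability at least $1/(4n)$. We obtain the lower bounds $cn^{-k/d}$ and $c/n$.

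Finally, let $R=a\theta^{(1)}$, let $\theta$ be uniform on $\{\pm(\epsilon,0,\dots,0)\}$, and let $z=0$. The first action then loses $\epsilon$ in expectation. The largest of the three bounds is at least their average. □

### B.3 Proofs for policy transfer

**Theorem 5.1.** For $P\in\mathcal P_N$ and vectors $u_i$, symmetry gives
$$\Phi(P,u):=\sum_iu_i\cdot\Big(z_i-\sum_jP_{ij}z_j\Big)=\frac12\sum_{i,j}P_{ij}(u_i-u_j)\cdot(z_i-z_j).$$
Also, $N\operatorname{drift}(P)=\max_{|u_i|\le1}\Phi(P,u)$. Taking $u_i=z_i$ proves the second assertion.

The function $\Phi$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, it suffices to find for each fixed $u$ a matrix $P$ with $\Phi(P,u)\le24N^{1-2/d}$.

Put $y_i=z_i+u_i$, so that $|y_i|\le2$. The inequality $v\cdot w\le|v+w|^2/4$ gives
$$\Phi(P,u)\le\tfrac18M(P),\qquad M(P)=\sum_{i,j}P_{ij}|y_i-y_j|^2 .$$
It remains to achieve $M(P)\le192N^{1-2/d}$.

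Let $d\ge3$. Suppose that $m\ge2$ of the $y_i$ have minimum distance $r\le4$. The open balls of radius $r/2$ around them are disjoint and lie in the ball of radius 4. Hence $r\le8m^{-1/d}$.

Repeatedly remove a closest pair $\{i,j\}$ and set $P_{ij}=P_{ji}=1$. If $N$ is odd, stop at three points and give each pair among them weight $1/2$. A pair removed from $m$ points contributes at most $64(m^{-2/d}+(m-1)^{-2/d})$ to $M(P)$, and the triangle contributes at most 48. Therefore
$$M(P)\le64\sum_{m=1}^Nm^{-2/d}\le192N^{1-2/d}.$$

For $d=2$, we use the following result of Newman (1982): any finite set of points in the unit square has a cyclic order whose squared edge lengths sum to at most 4. The $y_i$ lie in a square of side 4. Let $P$ be the average of the resulting cyclic permutation matrix and its transpose. Then $M(P)\le64$. □

**Theorem 5.2.** For the analysis, give the target its unseen policy $\pi_{\theta_{n+1}}$. After relabeling, $I$ is uniform and independent of the array of tasks, codes and policies. The regret is therefore the expectation of
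$$\frac1N\sum_{i,j}P_{ij}\big[J^*(\theta_i)-J(\pi_j,\theta_i)\big].$$
We bound this for every array. Let $g_j$ be the vector that Lemma 3.1 assigns to $\pi_j$. The expression is at most
$$\frac1N\sum_{i,j}P_{ij}\Big[J^*(\theta_i)-J^*(\theta_j)+g_j\cdot(\theta_j-\theta_i)+C_1\rho(|\theta_i-\theta_j|)\Big]+C_1\eta .$$
Write $h=N^{-1/d}$. Since $1/N\le h^2$, Theorem 5.1 gives $\operatorname{drift}(P)\le25h^2$.

The $J^*$ terms cancel, because $P$ is doubly stochastic. By symmetry of $P$, the linear terms total
$$\frac1N\sum_jg_j\cdot\Big(\theta_j-\sum_iP_{ji}\theta_i\Big)\le C_1(25h^2+2\epsilon).$$
For the remaining terms, $\rho(|\theta_i-\theta_j|)\le\rho(|z_i-z_j|)+2\epsilon$. By Theorem 5.1, the weighted mean of $|z_i-z_j|^2$ is at most $50h^2$. Jensen's inequality then bounds the weighted mean of $\rho(|z_i-z_j|)$ by $\rho(\sqrt{50}\,h)\le50\rho(h)$. Finally, $h^2\le2\rho(h)$ and $h\le n^{-1/d}$. □

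**Theorem 5.3.** We hide one sign at each of $2n$ tasks, so that an optimal policy reveals at most one of them.

*Construction.* Put
$$h=(2n)^{-1/d},\qquad\tau=\max(\sigma,h),\qquad\alpha=\frac{h^2}{64\tau}.$$
Let the task distribution be uniform on $h$-separated points $x_1,\dots,x_{2n}\in\Theta$, with exact codes. The state space is $\mathbb R^d$, the initial state has $|s_0|=3$, and $f(s,a,\theta)=\theta$. Actions are pairs $(u,b)\in\Theta\times[-1,1]$. Let $\bar s$ be the projection of $s$ onto the ball of radius 3. For independent uniform signs $\zeta_j$, define
$$\beta(y)=\frac{h}{16\tau}\sum_j\zeta_j\Big(\frac h4-|y-x_j|\Big)_+,\qquad\chi(u)=\min\{1,(2-4|u|)_+\},$$
$$6R(s,(u,b),\theta)=\underbrace{u\cdot(\theta-\bar s)-\frac\tau2|u|^2}_{r_0(u)}+\,b\,\chi(u)\,\beta(\bar s+\tau u).$$
The bumps in $\beta$ have disjoint supports, so $|\beta|\le\alpha\le1/64$. The right side is affine in $\theta$ and has absolute value at most 5. Its Lipschitz constants in $s,u,b,\theta$ are at most $2,\ 5+\frac18,\ \frac1{64},\ 1$. Thus Definition 2.1 holds.

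Actions do not affect transitions. Optimal policies therefore maximize the immediate reward, and regret is a discounted sum of nonnegative one-step losses. We choose the lexicographically first maximizer.

*Each source reveals at most one sign.* Fix $s$ and any $\theta\in\Theta$. Let $v=(\theta-\bar s)/\tau$, and let $u_0$ be its projection onto the unit ball. Then $u_0$ maximizes $r_0$, and strong concavity gives
$$r_0(u_0)-r_0(u)\ge\tfrac\tau2|u-u_0|^2 .$$
Say that $u$ *touches* $j$ if $|u|<1/2$ and $|\bar s+\tau u-x_j|<h/4$. Only then can the reward depend on $\zeta_j$.

Suppose that $u$ touches some $j$ with $|\theta-x_j|\ge h/2$. If $|v|\le1$, then $\tau|u-u_0|=|\bar s+\tau u-\theta|\ge h/4$. If $|v|>1$, then $|u-u_0|\ge1/2\ge h/(4\tau)$. In both cases $r_0(u)\le r_0(u_0)-2\alpha$, so
$$6R(s,(u,b),\theta)\le r_0(u_0)-\alpha.\tag{3}$$
Whatever the signs are, this action is strictly worse than $(u_0,0)$.

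At most one index $j$ has $|\theta-x_j|<h/2$, and this index does not depend on $s$. The entire optimal policy and value function of $\theta$ thus depend on at most that one sign. We may reveal the sign to the algorithm. After $n$ sources, whether random or adaptively chosen, at least $n$ signs remain hidden and conditionally uniform.

*A hidden sign causes regret.* With probability at least $1/2$, the target is a point $x_j$ whose sign is hidden. At time 0, no action touches any index, because $|s_0+\tau u|\ge5/2$ when $|u|<1/2$. The action at time 1 is therefore independent of $\zeta_j$, given the other signs and $s_1=x_j+\sigma\xi_0$.

Consider the event $\sigma|\xi_0|\le\tau/4$. Its probability $p_0$ is at least $\Pr(|\xi_0|\le1/4)>0$, and it equals 1 if $\sigma=0$. On this event $\bar s_1=s_1$ and $|v|\le1/4$, so the action $(v,\zeta_j)$ earns $6R=r_0(v)+\alpha$.

Any action chosen independently of $\zeta_j$ earns $6R\le r_0(v)$ on average over that sign. If it touches $j$, its bonus has mean zero. If it touches another index, (3) applies. Otherwise it has no bonus.

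The regret, averaged over the signs, is therefore at least
$$\frac12\cdot p_0\cdot\gamma\cdot\frac\alpha6=\frac{\gamma p_0h^2}{768\,\tau}.$$
Some fixed choice of signs attains at least this value. Finally, $h^2/\tau\ge\rho(h)\ge\rho(n^{-1/d})/2$. □

**Corollary 5.4.** At most $d+1$ of any $n+1$ points lie outside the affine hull of the others. So, except with probability $(d+1)/(n+1)$, the target is an affine combination of sources and its model is recovered exactly. Otherwise the regret is at most $2/(1-\gamma)$. The second assertion follows by rearranging the bound in Theorem 5.3. □

**Claim 5.5.** Let $f=0$, $A=[-1,1]$ and $R=a\theta^{(1)}$. Put $h=\frac12n^{-1/(d-1)}$, and choose $h$-separated points $w_1,\dots,w_n$ in the ball of radius $1/2$ in $\mathbb R^{d-1}$. Let the tasks be uniform on the $2n$ points $(\pm h/4,w_j)$.

With probability
$$\Big(1-\frac1{2n}\Big)^n-\Big(1-\frac1n\Big)^n\ge\frac12-\frac1e,$$
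the target's point is absent from the sources and its mirror image is present. The mirror image is then the nearest source, and its policy loses $h/2$ at every step. □

### B.4 Proofs for lifelong policy transfer

**Lemma 6.1.** The function $Z_{i-1}(y)-y$ is bounded and measurable. Its average $e(x)$ over the ball of radius $h$ around $x$ is therefore bounded and continuous in $x$. By Brouwer's theorem, the map $x\mapsto z_i-e(x)$ has a fixed point $c_i$. The ball around $c_i$ has the required average.

Let $\omega$ be the volume of the unit ball, and let $m=\omega h^d$. Define
$$E_i=\int_{\mathbb R^d}|Z_i(y)-y|^2\,dy .$$
The next estimate is an instance of the projection inequality in Sen (2012). Since $z_i-c_i$ is the average of $Z_{i-1}(y)-y$ on $B_i$, Jensen's inequality gives
$$\int_{B_i}|z_i-y|^2=m|z_i-c_i|^2+\int_{B_i}|y-c_i|^2\le\int_{B_i}|Z_{i-1}(y)-y|^2+mh^2 .$$
Thus $E_i\le E_{i-1}+mh^2$, and so $E_n\le nmh^2=\omega$.

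Let $O=\bigcup_iB_i$. On $O$ we have $|Z_n|\le1$. Splitting $O$ at radius $1+1/d$ gives
$$\operatorname{vol}(O)\le(1+1/d)^d\omega+d^2E_n\le2d^2\omega .$$
Each point of $O$ acquires its first owner exactly once. Hence $\sum_ip_{i0}=\operatorname{vol}(O)/m$, and the first bound follows from $\omega/m=nh^2$.

For the second bound, note that $D_W\ge0$ and that its linear term integrates to zero on $B_i$. Therefore
$$m\sum_{j\ge1}p_{ij}D_W(z_j,z_i)\le\int_{B_i}D_W(Z_{i-1}(y),z_i)\,dy=\int_O\big[W(Z_{i-1})-W(Z_i)\big].$$
The sum over $i$ telescopes to
$$\int_O\big[W(y)-W(Z_n(y))\big]dy\le\Lambda\sqrt{\operatorname{vol}(O)E_n}\le2d\Lambda\omega .$$
Dividing by $nm$ completes the proof. □

**Lemma 6.2.** Let $\varphi(y)=\max_{x\in\Theta}[x\cdot y-V(x)]$, and define
$$W_\kappa(x)=\kappa\log\int_{|y|\le\Lambda}e^{(x\cdot y-\varphi(y))/\kappa}\,dy .$$
Let $\nu_x$ be the probability measure on this ball with density proportional to the integrand. The function $W_\kappa$ is smooth and convex. Its gradient is the mean of $\nu_x$, so it is $\Lambda$-Lipschitz.

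Put $X(y)=(x'-x)\cdot(y-\nabla W_\kappa(x))/\kappa$, which has mean zero under $\nu_x$. Direct calculation gives
$$\frac{D_{W_\kappa}(x',x)}\kappa=\log\mathbb E_{\nu_x}e^X=\mathrm{KL}(\nu_x\|\nu_{x'})\le\frac1{200}.$$
For $|t|\ge1$ we have $e^t-1-t\ge1/e$. Hence
$$\nu_x(|X|>1)\le e\,(e^{1/200}-1)<0.02 .$$
By Pinsker's inequality, $\nu_x$ and $\nu_{x'}$ are within $0.05$ in total variation. So the set $H=\{y:|y|\le\Lambda,\ |X(y)|\le1\}$ has measure at least $0.93$ under both.

The density of $\nu_x$ is proportional to $e^{-\psi}$, where
$$\psi(y)=\big(\varphi(y)-x\cdot y+V(x)\big)/\kappa$$
is convex and nonnegative. Since $V\ge\ell_i$, we have $\varphi(y_i)\le x\cdot y_i-\ell_i(x)$, and so $\psi(y_i)\le1$.

The map $\Gamma(y)=(1-1/d)y+y_i/d$ sends the ball into itself. By convexity, $\psi(\Gamma(y))\le\psi(y)+1/2$. A change of variables yields
$$\nu_x(\Gamma(H))\ge(1-1/d)^de^{-1/2}\nu_x(H)\ge\tfrac14e^{-1/2}\cdot0.93>0.07 .$$
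Thus $\Gamma(H)$ meets $H$. For some $y\in H$, we therefore have $|(1-1/d)X(y)+X(y_i)/d|\le1$, which gives $|X(y_i)|\le2d$.

The same argument, applied to $\nu_{x'}$ and $y_j$ with the same set $H$, gives $|X(y_j)|\le2d$. Subtracting proves the lemma. □

**Theorem 6.3.** Put $r_{ij}=J^*(\theta_i)-J(\pi_j,\theta_i)$. For any array $b_{ij}$, write $\langle b\rangle=\frac1n\sum_i\sum_{j\ge1}p_{ij}b_{ij}$.

Given the past and the current task, round $i$ uses $\pi_j$ with probability $p_{ij}$. By Lemma 6.1, unowned points add at most $4d^2h^2/(1-\gamma)\le C\rho(h)$ to the average regret. It thus suffices to bound $\langle r\rangle$ for every realized sequence. This also covers adaptive adversaries.

Apply Lemma 6.1 to the function that equals $|x|^2/2$ on $\Theta$ and $|x|-1/2$ outside it. This gives
$$\langle|z_i-z_j|^2\rangle\le4dh^2.\tag{4}$$

*Case 1: $\sigma\le\epsilon+h$.* Lemma 3.1 and the Lipschitz continuity of $J^*$ give $r_{ij}\le C(|z_i-z_j|+\epsilon+\eta)$. By (4) and Cauchy–Schwarz, $\langle r\rangle\le C(h+\epsilon+\eta)$. Either $h\le\epsilon$, or else $\sigma\le2h$ and $h\le3\rho(h)$. The bound follows in both cases.

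*Case 2: $\sigma>\epsilon+h$.* Put $L=C_1/\sigma$, and define
$$q_j(\theta)=J^*(\theta_j)+g_j\cdot(\theta-\theta_j)-L|\theta-\theta_j|^2-C_1\eta .$$
By Lemma 3.1, $q_j\le J(\pi_j,\cdot)\le J^*$ on $\Theta$. The functions $\ell_j(\theta)=q_j(\theta)+L|\theta|^2$ are affine. Their slopes $y_j=g_j+2L\theta_j$ have norm at most $\Lambda=3L$. Let $V=\max_j\ell_j$. Since $L\epsilon^2\le C_1\epsilon$, there is a constant $C_2$ such that
$$V(z_j)-\ell_j(z_j)\le J^*(z_j)-q_j(z_j)\le C_2(\epsilon+\eta).\tag{5}$$

We have $r_{ij}\le J^*(\theta_i)-q_j(\theta_i)$. Replace $\theta_i$ by $z_i$, using $|\theta_i-\theta_j|^2\le2|z_i-z_j|^2+8\epsilon^2$ for the quadratic term. Applying (5) at $i$ then gives
$$r_{ij}\le\ell_i(z_i)-\ell_j(z_i)+2L|z_i-z_j|^2+C(\epsilon+\eta).$$
Put $S_{ij}=(y_i-y_j)\cdot(z_i-z_j)$. Then $\ell_i(z_i)-\ell_j(z_i)=\ell_i(z_j)-\ell_j(z_j)+S_{ij}$. Applying (5) at $j$ yields
$$r_{ij}\le S_{ij}+2L|z_i-z_j|^2+C(\epsilon+\eta).\tag{6}$$

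Let $\kappa_0=C_2(\epsilon+\eta)+\Lambda/n$. Let $\mathcal K$ consist of the numbers $2^l\kappa_0$, $l\ge0$, that are at most $\Lambda$. There are at most $1+\log_2n$ of them.

Suppose that $S_{ij}>4d\kappa_0$. Since $S_{ij}\le4\Lambda$, some $\kappa\in\mathcal K$ satisfies $4d\kappa<S_{ij}\le8d\kappa$. By (5) and Lemma 6.2, $D_{W_\kappa}(z_j,z_i)>\kappa/200$. So in all cases
$$S_{ij}\le4d\kappa_0+1600\,d\sum_{\kappa\in\mathcal K}D_{W_\kappa}(z_j,z_i).$$
Lemma 6.1 holds for all $W$ simultaneously, so it applies to each $W_\kappa$. Hence
$$\langle S\rangle\le4d\kappa_0+3200\,d^2\Lambda h^2(1+\log_2n).$$
Combining this with (4), (6) and $1/n\le h^2$, we obtain
$$\langle r\rangle\le C\Big(\epsilon+\eta+\frac{h^2}{\sigma}\log n\Big).$$
Since $\sigma>h$, we have $h^2/\sigma\le2\rho(h)$, which completes the proof. □
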